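# Matching the best of countably many bandwidth selectors to second order, on average over sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For smooth regression functions, good bandwidth selectors differ in averaged squared error by terms of order $1/n$. Which selector is best depends on the unknown function. From any countable list of selectors a single randomized selector $\hat h_{\rm U}$ is constructed which matches every member of the list on this scale. The comparison uses a bounded loss function and a logarithmic average over the sample size, and it concerns periodic smoothing with a unimodal kernel. It holds uniformly over $L^2$ balls in the white noise model. It also holds in equidistant regression, for Hölder continuous functions of bounded variation and iid errors with eight moments and finite Fisher information. A version for the mean error holds outside a set of sample sizes of logarithmic density zero. In the white noise model it follows that one selector is, in the averaged sense, never worse than the Rice selector, and attains the Hall–Johnstone bound for all nonconstant functions of periodic Sobolev smoothness above $9/4$. These two properties are shown to be incompatible if the average covers only a bounded number of doublings of $n$.

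*Key Words:* Bandwidth selection, double smoothing, exponential weights, nonparametric regression, second order efficiency.

## 1 Introduction

Suppose that a curve $m$ on $[0,1]$ is observed in the model

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-\tfrac12)/n,\quad i=1,\dots,n, \tag{R}$$

with iid centred errors of variance $\sigma^2$. To exclude boundary effects, continue the data periodically, $Y_{i+n}=Y_i$. For a kernel $K$ and a bandwidth $h$, the Nadaraya–Watson estimator is then

$$\hat m_h(x_i)=\frac{\sum_j K(j/(nh))\,Y_{i+j}}{\sum_j K(j/(nh))}.$$

The white noise counterpart of (R) is treated at the same time. Let $e_0=1$, $e_k=\sqrt2\cos(2\pi kx)$ and $e_{-k}=\sqrt2\sin(2\pi kx)$ for $k\ge1$, and write $m=\sum_k\theta_ke_k$. A sample of size $n$ is now the sequence

$$y_k=\theta_k+\sigma n^{-1/2}z_k,\qquad k\in\mathbb Z, \tag{W}$$

with iid standard normal $z_k$ and known $\sigma$. The kernel estimator is $\hat m_h=\sum_k\lambda(u_k)y_ke_k$, where $u_k=2\pi|k|h$ and $\lambda(u)=\int K(x)\cos(ux)\,dx$.

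### 1.1 Criteria for comparing selectors

Let $\|\cdot\|$ be the empirical norm over the design points in (R), and the $L^2$ norm in (W). The averaged squared error (ASE) is $\Delta_n(h)=\|\hat m_h-m\|^2$. Bandwidths are taken from

$$H_n=[\tfrac14n^{-2/3},\tfrac14]\ \text{ in (R)},\qquad H_n=[\tfrac14n^{-3/2},\tfrac14]\ \text{ in (W)}.$$

Let $h_{\rm ASE}$ and $h_{\rm M}$ minimize $\Delta_n$ and $E\Delta_n$ over $H_n$. A *selector* assigns to each sample of each size $n$ a point of $H_n$, possibly with the help of random numbers. Its quality is described by the normalized excess error

$$r_n(h)=n\{\Delta_n(h)-\Delta_n(h_{\rm ASE})\}. \tag{1.1}$$

For smooth $m$ this is the scale on which first order optimal selectors differ (Härdle, Hall and Marron, 1988).

Selectors will be compared by $E\psi(r_n)$ for a bounded loss function $\psi$, and also by $Er_n$. The logarithmic average of a sequence $(b_n)$ is written

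$$\mathcal A_N[b_n]=\frac1{\log N}\sum_{n=1}^N\frac{b_n}{n}.$$

It gives asymptotically equal weight to each doubling of the sample size.

### 1.2 Motivation

A basic question in bandwidth selection is which rule to use. Beran, Feng and Heiler (2009) compare their modified double smoothing rule with the iterative plug-in rule (Gasser, Kneip and Köhler, 1991) and the criterion of Rice (1984). They do so by simulating the ASE for six curves, and the ranking depends on the curve. The selectors of Hall and Johnstone (1992) are efficient for $h_{\rm ASE}$, but need a smooth curve. Loader (1999) argues that rules which rely on a pilot estimate fail on difficult curves, where classical rules do not.

Existing theory does not remove this choice. Expansions on the scale (1.1) assume smoothness or finitely many singularities (Hall and Marron, 1987; van Es, 1992). The local analysis of series estimators in Maillard (2021) assumes monotone squared Fourier coefficients. For arbitrary curves and ordered smoothers, Kneip (1994) bounds the excess risk of Mallows' criterion. His bound is of order $n^{-9/10}$ in the standard smooth case, which exceeds the differences in question. Bellec and Yang (2020) reach $C\sigma^2/n$, with an unspecified constant, by a convex combination of fits.

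The closest earlier idea is progressive mixing (Yang, 2000; Catoni, 2004), which matches each member of a list of estimators in risk summed over sample sizes. Van Erven, Grünwald and de Rooij (2012) use cumulative risk to reconcile AIC and BIC. Mixing relies on convexity, and a mixture of kernel estimates is in general not a kernel estimate with any bandwidth. The ASE need not be convex in the bandwidth, and it can have distant, nearly equal minima.

The proposal here is to let the data carry out the simulation study for the unknown curve itself. A sample of size $n$ contains samples of sizes $n/q,n/q^2,\dots$, on which all selectors can be run and then validated. Many such sizes are needed, so $q$ has to grow very slowly. The error of validation over the whole range of bandwidths is then far larger than the differences to be detected. The main step is to show that these differences are nevertheless estimated accurately at most sample sizes, for every curve considered.

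### 1.3 Summary and organization

The selector $\hat h_{\rm U}$ and a variant $\hat h_{\rm V}$ are defined in section 2. Section 3 shows, under assumptions A1 to A3 stated there, that $\hat h_{\rm U}$ matches every selector of a given countable list in $\mathcal A_N[E\psi(r_n)]$. The variant does the same for the mean excess, outside a set of sample sizes of logarithmic density zero. Section 4 treats smooth curves in model (W) and shows that the averaging cannot be omitted. Limitations are listed in section 5. All proofs are in the appendix.

## 2 The proposals

Fix a list of selectors $\hat h_1,\hat h_2,\dots$. Nothing is assumed about them beyond measurability. The list may contain, for instance, every selector that can be described by a finite program.

### 2.1 Thinning and validation

Let $q\ge2$ be an integer. *Thinning* turns a sample of size $n$ into a sample of size $\nu=\lfloor n/q\rfloor$ and an independent validation sample.

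In (R), each cell $((i-1)/\nu,i/\nu]$ contains at least $q$ design points. Let $Y_i'$ be the first observation in the cell and $Y_i''$ the mean of the next $q-1$. Both are assigned to the point $(i-\frac12)/\nu$.

In (W), draw new standard normal variables $z_k'$ and put

$$y_k'=y_k+\sigma(1/\nu-1/n)^{1/2}z_k',\qquad y_k''=\frac{ny_k-\nu y_k'}{n-\nu}.$$

These are independent samples of sizes $\nu$ and $n-\nu$. Adding noise for the purpose of validation goes back to Breiman (1992), and Hall (1990) used resamples of reduced size for bandwidth selection.

Let $\hat m_h'$ be computed from the thinned sample. The validation criterion and the estimated excess are

$$V(h)=\|\hat m_h'\|^2-2\langle\hat m_h',Y''\rangle,\qquad \hat r_\nu(h)=\nu\Big\{V(h)-\min_{H_\nu}V\Big\}. \tag{2.1}$$

In (W) the inner product means $\sum_k\lambda(u_k)y_k'y_k''$.

### 2.2 The main proposal

Put $N_a=2^{2^a}$, and say that $n$ belongs to *stage* $a\ge1$ if $N_{a-1}\le n<N_a$. For such $n$, the selector $\hat h_{\rm U}$ is defined as follows.

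1. Set $q=2^a$ and $\eta=a2^{-a/2}$.
2. Thin the sample, then thin the thinned sample, and so on. Keep all resulting samples of size at least $N_{a-1}$.
3. For each of these samples, of size $\nu$ say, compute $\hat h_j$ and the score $\psi(\hat r_\nu(\hat h_j))$ for $j=1,\dots,q$. Let $S_j$ be the sum of the scores of $\hat h_j$. An empty sum is zero.
4. Draw $j\in\{1,\dots,q\}$ with probability proportional to $\exp(-\eta S_j)$. Return $\hat h_j$, computed from the full sample.

For $n=1$ take any bandwidth. Step 4 uses the exponential weights of Littlestone and Warmuth (1994), with sample sizes playing the role of time.

### 2.3 A variant for the mean error

The Rice criterion in (R) is

$$\mathrm{RC}(h)=\|Y-\hat m_h\|^2+\frac{2\hat\sigma^2K(0)}{\sum_jK(j/(nh))},\qquad \hat\sigma^2=\frac{1}{6(n-2)}\sum_{i=2}^{n-1}(Y_{i-1}-2Y_i+Y_{i+1})^2,$$

with the variance estimator of Gasser, Sroka and Jennen-Steinmetz (1986), and with $\hat\sigma^2=0$ if $n\le2$. In (W) it is

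$$\mathrm{RC}(h)=\sum_k\lambda(u_k)^2y_k^2-2\sum_k\lambda(u_k)(y_k^2-\sigma^2/n). \tag{2.2}$$

Let $\hat h_{\rm RC}$ be its minimizer over $H_n$, and put $r_n^{\rm RC}(h)=n\{\mathrm{RC}(h)-\mathrm{RC}(\hat h_{\rm RC})\}$.

To obtain $\hat h_{\rm V}$ in stage $a$, compute $\hat h_{\rm U}$ with the loss function $\psi_a(r)=\min(r,3a)/(1+3a)$. Return it if $r_n^{\rm RC}(\hat h_{\rm U})\le a$, and return $\hat h_{\rm RC}$ otherwise.

## 3 Asymptotic results

The following assumptions are used.

**A1.** $K$ is a symmetric Lipschitz density which vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$. Its derivative has bounded variation.

**A2.** In (W), $m\in L^2[0,1]$. In (R), $m$ has bounded variation and is Hölder continuous on $[0,1]$ of some order $\alpha>0$. Also in (R), $E\epsilon_1^8<\infty$ and $\epsilon_1$ has a density with finite Fisher information for location.

**A3.** $\psi:[0,\infty)\to[0,1]$ is nondecreasing, and $|\psi(r)-\psi(r')|\le|\log(1+r)-\log(1+r')|$.

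The Epanechnikov kernel satisfies A1. The functions $r/(1+r)$ and $\psi_a$ satisfy A3.

In this section, constants $C$ and $n_0$ depend only on $K$, the error law and bounds on $m$. The bound needed in (W) is on $\|m\|$. In (R) the constants may depend on $\alpha$ and on bounds for the variation and the Hölder constant. They never depend on $\psi$ or on the list of selectors.

### 3.1 Results on the validation step

Write $R(K)=\int K^2$. The analysis is based on the criterion

$$M_\tau(h)=\sum_k\theta_k^2\{1-\lambda(u_k)\}^2+\tau R(K)/h,\qquad 0<h\le\tfrac14. \tag{3.1}$$

For $\tau=\sigma^2/n$ it combines the unexpanded squared bias with the asymptotic variance, as does the modified criterion of Beran, Feng and Heiler (2009). What matters here is that it is linear in $\tau$.

Let $h^*(\tau)$ be the largest minimizer of (3.1). In general it can jump. The curve $m$ is called *regular* if $\log h^*(\tau)$ is a Lipschitz function of $\log\tau$ for small $\tau$.

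**Proposition 1.** *Under A1 to A3 there are numbers $\Gamma_n\ge1$, depending on $m$, $K$ and $\sigma$, such that*

$$\sum_{n\le N}\Gamma_n/n\le C\log N\qquad(N\ge2) \tag{3.2}$$

*and the following statements hold.*

*i) Let a sample of size $n$ and its validation sample arise from a larger sample by thinning once or repeatedly with a factor $2\le q\le2\log_2n$. Then*

$$E\sup_{h\in H_n}\big|\psi(\hat r_n(h))-\psi(r_n(h))\big|\le Cq^{-1/2}\Gamma_n.$$

*The law of this sample is within $Cq^{-1/2}$, in total variation, of the law of a genuine sample of size $n$.*

*ii) For a genuine sample of size $n\ge n_0$ there is a random variable $Z_n$ with $\|Z_n\|_{4/3}\le C\Gamma_n$ and*

$$|r_n^{\rm RC}(h)-r_n(h)|\le\tfrac12r_n(h)+Z_n\qquad\text{for all }h\in H_n.$$

*iii) If $m$ is regular, then $(\Gamma_n)$ is bounded.*

Here $\|Z\|_p=(E|Z|^p)^{1/p}$. Part ii) gives $r_n(\hat h_{\rm RC})\le2Z_n$. By (3.2), the factor $n$ in (1.1) is therefore not too large for any of the curves considered.

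### 3.2 Results on $\hat h_{\rm U}$

**Theorem 1.** *Under A1 to A3, for every list of selectors, every $j\ge1$ and every $N\ge16$,*

$$\mathcal A_N\big[E\psi(r_n(\hat h_{\rm U}))\big]\le\mathcal A_N\big[E\psi(r_n(\hat h_j))\big]+\frac{j}{\log N}+C\,\frac{\log\log N}{\sqrt{\log N}}. \tag{3.3}$$

There is no factor in front of the competitor's term, although this term already describes the second order part of the ASE. In model (R), for example, the list may contain the Rice, plug-in and double smoothing rules, restricted to $H_n$, with all rational values of their tuning constants. Then $\hat h_{\rm U}$ matches whichever of them suits the true curve.

Inequality (3.3) is uniform in $m$. It therefore gives exact adaptive minimax statements, even where the minimax value is not known.

**Corollary 1.** *In model (W), under A1 and A3, let $\Theta_1,\Theta_2,\dots$ be bounded subsets of $L^2$. Put*

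$$\mu_n(\Theta)=\inf_{\tilde h}\sup_{m\in\Theta}E\psi(r_n(\tilde h)),$$

*where the infimum is over all selectors. For a suitable list, and simultaneously for all $j$,*

$$\sup_{m\in\Theta_j}\mathcal A_N\big[E\psi(r_n(\hat h_{\rm U}))\big]\le\mathcal A_N[\mu_n(\Theta_j)]+o(1).$$

### 3.3 Results on $\hat h_{\rm V}$

**Theorem 2.** *Under A1 and A2 there is a set $\mathcal E$ of sample sizes, depending on $m$ but not on the list, such that $\mathcal A_N[1_{n\in\mathcal E}]\to0$ and, for every $j$,*

$$\mathcal A_N\big[1_{n\notin\mathcal E}\,Er_n(\hat h_{\rm V})\big]\le\mathcal A_N\big[Er_n(\hat h_j)\big]+o(1). \tag{3.4}$$

*If $m$ is regular, no exceptional set is needed, and for every $j$*

$$\sum_{n\le N}E\Delta_n(\hat h_{\rm V})\le\sum_{n\le N}E\Delta_n(\hat h_j)+o(\log N). \tag{3.5}$$

A persistent disadvantage of $c/n$ in mean ASE would add $c\log N$ to the left side of (3.5). It is thus excluded for every $c>0$.

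## 4 Performance for smooth curves

This section concerns model (W). Let $\mathcal H^s$ be the periodic Sobolev space with squared norm $\sum(1+|k|)^{2s}\theta_k^2$.

Define $\hat h_{\rm HJ}$ by minimizing (2.2) with the second sum restricted to $|k|\le\kappa_n=n^{1/5}/\log(n+1)$. This is a selector of the Hall–Johnstone type, with a frequency cutoff as in Chiu (1991). Put $K_1(x)=-K(x)-xK'(x)$.

The limits in the next proposition are white noise versions of results of Härdle, Hall and Marron (1988) and Hall and Johnstone (1992). A proof is included because its expansions are needed for Theorem 3.

**Proposition 2.** *Assume A1 and let $m\in\mathcal H^2$ be nonconstant. Then $m$ is regular, and $r_n(\tilde h)\to c\,\sigma^2\chi_1^2$ in distribution in the following cases:*

*i) $\tilde h=\hat h_{\rm RC}$, with $c=\frac25+\frac45R(K_1)/R(K)$;*

*ii) $\tilde h=h_{\rm M}\{1+o_p(n^{-1/10})\}$, with $c=\frac25+\frac45R(K*K_1)/R(K)$;*

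*iii) $\tilde h=\hat h_{\rm HJ}$ and $m\in\mathcal H^s$ for some $s>9/4$, with $c=\frac25$.*

Case ii) is what double smoothing and plug-in rules aim at. The constant $2/5$ is the Hall–Johnstone bound in this model; see also (A.11). For the Epanechnikov kernel the Rice selector has $c=8/5$, four times the bound.

Theorem 1 and Proposition 2 give the following.

**Corollary 2.** *Assume A1 and A3, and let the list contain $\hat h_{\rm RC}$ and $\hat h_{\rm HJ}$. For every $m\in L^2$,*

$$\limsup_N\mathcal A_N\big[E\psi(r_n(\hat h_{\rm U}))-E\psi(r_n(\hat h_{\rm RC}))\big]\le0.$$

*For every nonconstant $m\in\mathcal H^s$ with $s>9/4$,*

$$\limsup_N\mathcal A_N\big[E\psi(r_n(\hat h_{\rm U}))\big]\le E\psi(\tfrac25\sigma^2\chi_1^2).$$

No selector has both properties at individual sample sizes, or on average over boundedly many doublings. To state this, fix $Q\ge1$. Let $\mathcal W_N[b_n]$ be the mean of $b_n$ over $N\le n\le QN$, with weights proportional to $1/n$. The case $Q=1$ means no averaging.

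**Theorem 3.** *Assume A1 and A3, with $\psi$ nonconstant. Let $\tilde h$ be any selector such that*

$$\limsup_N\mathcal W_N\big[E\psi(r_n(\tilde h))\big]\le E\psi(\tfrac25\sigma^2\chi_1^2)$$

*for every nonconstant trigonometric polynomial $m$. Then, for all $m$ in a dense $G_\delta$ subset of $\mathcal H^2$,*

$$\limsup_N\mathcal W_N\big[E\psi(r_n(\tilde h))\big]=\psi(\infty)>\lim_nE\psi(r_n(\hat h_{\rm RC})).$$

Thus a rule which is efficient for smooth curves at all large $n$ must, for other curves, lose badly to the Rice selector on infinitely many stretches of sample sizes. By Corollary 2, this conflict disappears on the logarithmic average.

## 5 Concluding remarks

In the averaged sense of this paper, and under A1 to A3, there is no need to decide between classical, plug-in and double smoothing selectors. One rule matches any countable collection of them in the second order term, including its constant.

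The results have clear limits. The selector $\hat h_{\rm U}$ is randomized, and it depends on the list and on $\psi$. The remainder in (3.3) decreases slowly and is not claimed to be optimal. No advantage at moderate sample sizes is claimed. Boundary effects and dependent errors are not treated. It also remains open whether the exceptional set in Theorem 2 can be removed for all $m$.

## Appendix: Proofs of theorems

Functions of $h$ are regarded as functions of $t=\log h\le t_0=-\log4$, and a dot denotes $d/dt$. Put $T_n=\log H_n$ and $\lambda_1(u)=u\lambda'(u)$, which is the Fourier transform of $K_1$. Inside sums over $k$, the functions $\lambda$ and $\lambda_1$ are evaluated at $u_k$. By A1, for $u>0$,

$$|\lambda(u)|\le Cu^{-2},\qquad|\lambda_1(u)|\le C\min(u^2,u^{-1}),\qquad1-\lambda(u)\asymp\min(u^2,1). \tag{A.1}$$

Write (3.1) as $M_\tau=B+\tau D$, where $D(t)=R(K)e^{-t}$. Put $t(\tau)=\log h^*(\tau)$ and $e_\tau=M_\tau-\min M_\tau$. Since $D$ is decreasing and $B$ is bounded, $t(\tau)$ is nondecreasing and tends to $t_0$ as $\tau\to\infty$.

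The inequality $\tau D(t(\tau))\le\min M_\tau$ shows that

$$h^*(\tau)\ge c\tau\qquad(\tau\le\sigma^2). \tag{A.2}$$

In (R) we have $|\theta_k|\le C/|k|$, so $B\le Ch$ and even $h^*(\tau)\ge c\tau^{1/2}$. In both models, therefore, $t(\sigma^2/x)\in T_n$ whenever $n\ge n_0$ and $n\le x<n+1$.

For $s<t_0$ define

$$\rho(s)=\inf\{\tau>0:t(\tau)>s\},\qquad A(s)=\sum_{k\ne0}\theta_k^2\min(u_k^4,u_k^{-2}),\quad u_k=2\pi|k|e^s.$$

Thus $\rho(s)$ is the noise level at which the optimal log bandwidth passes $s$. Part i) of the next lemma amounts to replacing $B$, as a function of $D$, by its convex minorant. This device is known as ironing (Myerson, 1981).

**Lemma 1.** *i) $e_\tau(t)\ge\big|\int_{t(\tau)}^t|\rho(s)-\tau|D(s)\,ds\big|$. ii) $A(s)\le C\rho(s)D(s)$.*

*Proof.* i) The function $M^*(\tau)=\min M_\tau$ is concave, with derivative $D(t(\tau))$ almost everywhere. Let $t(\tau)<t<t_0$ and $\tau'=\rho(t)\ge\tau$. Since $M_\tau(t)\ge M^*(\tau')-(\tau'-\tau)D(t)$,

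$$e_\tau(t)\ge\int_\tau^{\tau'}\{D(t(x))-D(t)\}\,dx=\int_\tau^{\tau'}\!\int_{t(x)}^tD(s)\,ds\,dx=\int_{t(\tau)}^t\{\rho(s)-\tau\}D(s)\,ds.$$

For $t<t(\tau)$ the same calculation applies with $\tau'=\rho(t)\le\tau$ and $M^*(0)=0$. The case $t=t_0$ follows by continuity.

ii) Put $g=2\lambda-\lambda^2$, so that $B=\sum\theta_k^2\{1-g(u_k)\}$. We first show that $\inf_{v\ge1}\int_0^vg>0$.

By unimodality, $K$ is a mixture of uniform densities on $[-U,U]$ with $0<U\le1$. Let $g_0=2\operatorname{sinc}-\operatorname{sinc}^2$, where $\operatorname{sinc}u=(\sin u)/u$. Jensen's inequality gives $g(u)\ge Eg_0(uU)$. The function $G_0(v)=\int_0^vg_0$ is strictly increasing on $[0,\pi]$. For $v\ge\pi$ it is at least $2\int_0^{2\pi}\operatorname{sinc}-\pi/2>1$. Hence $\int_0^vg\ge E\min\{G_0(U),1\}>0$ for all $v\ge1$.

By (A.1), $\int_0^\infty|g(u)|\,|u^\gamma-1|\,du\to0$ as $\gamma\downarrow0$. Also, $g$ is positive on $[0,1]$. For some $\gamma\in(0,1)$ it follows that

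$$\Psi(v):=(1+\gamma)\int_0^1g(vx)x^\gamma dx\ge c(1+v)^{-1-\gamma}\qquad(v\ge0).$$

Moreover $\Psi(v)\ge1-Cv^4$. We claim that, for a small $\delta\in(0,1)$,

$$\Psi(\delta u)-g(u')\ge c\min(u^4,u^{-2})\qquad(u'\ge u>0). \tag{A.3}$$

For $u$ above a large constant $u_0$ and every $\delta\le1$, this follows from the first bound on $\Psi$ and from $g(u')\le Cu^{-2}$. For $u\le u_0$ we have $g(u')\le1-c'u^4$, so the second bound gives (A.3) when $\delta$ is small.

Now let $\tau>\rho(s)$, so that $t(\tau)>s$. For $0<x\le1$ we have $B(t(\tau))\le M_\tau(s+\log(\delta x))$. Integrate against $(1+\gamma)x^\gamma dx$ and use (A.3). This gives

$$cA(s)\le\frac{1+\gamma}{\gamma\delta}\,\tau D(s).$$

Let $\tau\downarrow\rho(s)$. ∎

Define

$$v_\tau(s)=\{\tau(\tau+\rho(s))D(s)\}^{1/2},\qquad\Gamma(\tau)=1+\frac1\tau\int_{-\infty}^{t_0}\min\Big\{v_\tau,\ \frac{v_\tau^3}{(\rho-\tau)^2D^2}\Big\}\,ds.$$

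**Lemma 2.** *For $N\ge2$, $\int_1^{N+1}\Gamma(\sigma^2/x)\,dx/x\le C\log N$. If $m$ is regular, then $\Gamma(\tau)$ is bounded for small $\tau$.*

*Proof.* Where $\rho(s)\notin[\tau/2,2\tau]$, the second term of the minimum is at most $C\tau D^{-1/2}$, and $D^{-1/2}$ is integrable. Hence

$$\Gamma(\tau)\le C+C\int_{\{s:\ \tau/2\le\rho(s)\le2\tau\}}\min\big\{D^{1/2},\ D^{-1/2}\log^{-2}(\rho/\tau)\big\}\,ds. \tag{A.4}$$

For fixed $s$, the integral of the last minimum with respect to $\log\tau$ is at most $4$. For $\tau\ge\sigma^2/(N+1)$, only points $s\ge t(\sigma^2/(8N))$ contribute. By (A.2) they form an interval of length at most $\log N+C$. Fubini's theorem gives the first claim.

If $m$ is regular and $\tau$ is small, then $t(\rho(s))=s$ on the domain of integration in (A.4). There $|s-t(\tau)|\le C_m|\log(\rho(s)/\tau)|$ and $D(s)\asymp D(t(\tau))$. The integral is therefore bounded. ∎

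Call a process $\xi$ on $T_n$ *controlled* if it is absolutely continuous and $\|\dot\xi(s)\|_4\le Cv_\tau(s)$ for almost all $s$. Put

$$J(\xi)=\int_{T_n}\big(|\dot\xi|-|\rho-\tau|D\big)_+\,ds.$$

Suppose that $t(\tau)\in T_n$ and that $\xi$ is controlled. Then

$$|\xi(t)-\xi(t(\tau))|\le e_\tau(t)+J(\xi)\quad(t\in T_n),\qquad\|J(\xi)\|_{4/3}\le C\tau\Gamma(\tau). \tag{A.5}$$

The first bound follows from Lemma 1 i). The second follows from $(|x|-b)_+\le\min(|x|,|x|^3/b^2)$ and Minkowski's inequality.

**Lemma 3.** *Let $t(\tau)\in T_n$, let $U$ and $X$ be controlled, and let $0<\varepsilon\le1$. Let $f$ and $\tilde f$ be $M_\tau+U$ and $M_\tau+U+\varepsilon X$, each reduced by its minimum over $T_n$. Then*

$$|\tilde f-f|\le\varepsilon(f/2+2Z)\ \text{ on }T_n,\qquad\text{with }\|Z\|_{4/3}\le C\tau\Gamma(\tau).$$

*Proof.* We may assume $X(t(\tau))=0$. Applying (A.5) to $2U$ gives

$$e_\tau\le2f+J(2U). \tag{A.6}$$

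Applying it to $4X$ then gives $|X|\le f/2+Z$, where $Z=\{J(2U)+J(4X)\}/4$. Thus $f+\varepsilon X\ge-\varepsilon Z$ everywhere, while $f+\varepsilon X\le\varepsilon Z$ at a zero of $f$. Since $\tilde f-f=\varepsilon X-\min(f+\varepsilon X)$, the claim follows. ∎

**Lemma 4.** *Take a genuine sample of size $n\ge n_0$, and let $\tau=\sigma^2/x$ with $n\le x<n+1$. Then $\Delta_n-M_\tau$ and $\mathrm{RC}-\Delta_n$ are controlled. So is $q^{1/2}(V-\Delta_n)$, if $V$ is formed with an independent validation sample of the following kind:*

- *in (W), a sample of size at least $qn/2$;*
- *in (R), $Y_i''=m(x_i)+\beta_i+\epsilon_i''$, where $\sum\beta_i^2\le C/q$ and the $\epsilon_i''$ are independent means of $q-1$ errors.*

*Proof.* We use the inequalities of Whittle (1960) for independent centred variables:

$$\Big\|\sum a_i\epsilon_i\Big\|_4\le C\Big(\sum a_i^2\Big)^{1/2}\max_i\|\epsilon_i\|_4,\qquad\|\epsilon^TP\epsilon-E\epsilon^TP\epsilon\|_4\le C(\operatorname{tr}P^TP)^{1/2}\max_i\|\epsilon_i\|_8^2.$$

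By Lemma 1 ii), it suffices to bound the squared $L^4$ norm of each derivative by $C(\tau A+\tau^2D)$.

*Model (W).* Put $\tau_n=\sigma^2/n$, $U=\Delta_n-M_{\tau_n}$ and $X=\mathrm{RC}-\Delta_n$. Parseval's identity gives $\sum\lambda^2=D$ and $\sum\lambda_1^2=R(K_1)/h$. Hence

$$\begin{aligned}\dot U&=-2\tau_n^{1/2}\sum\lambda_1(1-2\lambda)\theta_kz_k+2\tau_n\sum\lambda\lambda_1(z_k^2-1),\\ \dot X&=-2\tau_n^{1/2}\sum\lambda_1\theta_kz_k-2\tau_n\sum\lambda_1(z_k^2-1).\end{aligned} \tag{A.7}$$

These series converge in mean square, uniformly on $T_n$, which justifies termwise differentiation. The required bounds follow from (A.1). Replacing $\tau_n$ by $\tau$ in $M_{\tau_n}$ changes the derivative by at most $\tau D/n\le C\tau D^{1/2}$.

*Model (R).* We need a quadrature bound. Let $\varphi$ have compact support and total variation $\mathrm{TV}(\varphi)$, and let $(s_j)$ be a grid of mesh $1/b$. For $|u|\le\pi b$,

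$$\Big|b^{-1}\sum_j\varphi(s_j)e^{ius_j}-\int\varphi(s)e^{ius}ds\Big|\le C\,\mathrm{TV}(\varphi)/b. \tag{A.8}$$

To see this, let $\varphi_b$ equal $\varphi(s_j)$ on the cell centred at $s_j$. Its $L^1$ distance from $\varphi$ is at most $\mathrm{TV}(\varphi)/b$. Its Fourier transform is the Riemann sum in (A.8) multiplied by $\operatorname{sinc}(u/(2b))$. This factor is at least $2/\pi$ and differs from $1$ by at most $C|u|/b$. Finally, the integral in (A.8) has modulus at most $\mathrm{TV}(\varphi)/|u|$. These facts give (A.8).

Put $b=nh$, which is large for $n\ge n_0$. The smoothing matrix $S$ is symmetric and circulant. Denote its weights by $w_j$ and its eigenvalues by $\Lambda_k$, $-n/2<k\le n/2$. Applying (A.8) to $K$ and $K_1$ gives

$$|\Lambda_k-\lambda(u_k)|+|\dot\Lambda_k-\lambda_1(u_k)|\le C/b.$$

The sequences $(w_j)$ and $(\dot w_j)$ are symmetric, vanish for $|j|>b$, have bounded $\ell^1$ norms, and sum to $1$ and $0$. Together with $1/b\le\pi/u_k$, this gives

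$$|1-\Lambda_k|\le C\min(u_k^2,1),\qquad|\dot\Lambda_k|\le C\min(u_k^2,u_k^{-1}).$$

Let $c_k$ and $c_{kn}$ be the complex Fourier coefficients of $m$ and of the vector $(m(x_i))$. For $0<|k|\le n/2$ we have $|c_k|\le C/|k|$, and $|c_{kn}-c_k|\le C/n$ by (A.8). Now

$$E\Delta_n=\sum_k|c_{kn}|^2(1-\Lambda_k)^2+\sigma^2\sum_jw_j^2.$$

The derivative of the first term differs from $\dot B$ by at most

$$C\sum_{k\ge1}\frac{\min(u_k^2,u_k^{-1})}{nk}+C\sum_{k\ge1}\frac{\min(u_k^2,1)}{bk^2}+C\sum_{k\ge n/2}k^{-2}\le\frac Cn.$$

For the second term use (A.8) at $u=0$ and $\int KK_1=-R(K)/2$. Its derivative is $-\tau D+O(b^{-2})$. Both errors are at most $C\tau D^{1/2}$, because $h\ge n^{-2/3}/4$.

The random parts of $\Delta_n$ and of $\mathrm{RC}-\Delta_n$ are, up to terms not depending on $h$,

$$2\langle(S-I)m,S\epsilon\rangle+\|S\epsilon\|^2-E\|S\epsilon\|^2$$

and

$$-2\langle Sm,\epsilon\rangle-2\{\langle S\epsilon,\epsilon\rangle-\sigma^2w_0\}+2(\hat\sigma^2-\sigma^2)w_0.$$

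We have $\sum|c_{kn}|^2\dot\Lambda_k^2\le C(A+D/n^2)$ and $\sum\dot\Lambda_k^2\le CD$. Whittle's inequalities therefore give the required bound for all terms except the one with $\hat\sigma^2$. For that term, the same inequalities and the bounded variation of $m$ give $\|\hat\sigma^2-\sigma^2\|_4\le Cn^{-1/2}$. Since $|\dot w_0|\le CD/n$ and $D\le Cn$, it is controlled too.

*Validation.* In both models, $V-\Delta_n=\text{const}-2\langle\hat m_h,Y''-m\rangle$. Given the sample, its derivative has $L^4$ norm at most $C(qn)^{-1/2}\|\partial_t\hat m_h\|$. The bounds above give $(E\|\partial_t\hat m_h\|^4)^{1/2}\le C(A+\tau D)$. This proves the last claim. ∎

**Proof of Proposition 1.** Put $\Gamma_n=\inf_{n\le x<n+1}\Gamma(\sigma^2/x)$. Lemma 2 gives (3.2) and iii). Choose $\tau=\sigma^2/x$ in this range with $\Gamma(\tau)\le2\Gamma_n$. Part ii) follows from Lemmas 3 and 4 with $\varepsilon=1$.

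For i) we may assume $n\ge n_0$, because $q$ is bounded otherwise. In (W), the thinned sample has exactly the genuine law, and its validation sample is of the kind required in Lemma 4.

Consider (R). A thinning to size $\nu$ moves an observation by at most $1/(2\nu)$. Hence every original observation used for $Y_i'$ or $Y_i''$ was taken within distance $1/n$ of $x_i$, and no observation is used twice. The sum of the squared oscillations of $m$ over the intervals $[x_i-1/n,x_i+1/n]\cap[0,1]$ is at most $C\,\mathrm{TV}(m)n^{-\alpha}\le C/q$. So the validation sample is as in Lemma 4.

The thinned sample is a genuine sample shifted by a vector of squared length at most $C/q$. With Fisher information $I$, a shift by a vector $\beta$ changes the law by at most $I^{1/2}|\beta|/2$ in total variation, by the usual Hellinger bound. This proves the last claim of i). It also allows us to replace the thinned sample by a genuine one, at a cost $Cq^{-1/2}$.

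Lemmas 3 and 4 with $\varepsilon=q^{-1/2}$ now give $|\hat r_n-r_n|\le\varepsilon(r_n/2+Z)$ on $H_n$, with $EZ\le C\Gamma_n$. Consequently

$$|\psi(\hat r_n)-\psi(r_n)|\le\varepsilon(1+2Z).$$

Indeed, this is trivial if the right side exceeds $1$. Otherwise $|\hat r_n-r_n|/(1+r_n)\le\varepsilon(\frac12+Z)\le\frac12$, and A3 applies. Taking expectations proves i). ∎

**Proof of Theorem 1.** We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For arbitrary numbers $\hat\ell_l(i)\in[0,1]$, $i\le q$, and probability weights $p_l(i)\propto\exp\{-\eta\sum_{k<l}\hat\ell_k(i)\}$,

$$\sum_{l=0}^{d-1}\Big\{\sum_ip_l(i)\hat\ell_l(i)-\hat\ell_l(j)\Big\}\le\frac{\log q}{\eta}+\frac{\eta d}8\qquad(j\le q). \tag{A.9}$$

Fix $N$ and a stage $a$ with $q=2^a\ge j$. For a real $x\in[N_{a-1},qN_{a-1})$ put $\nu_l=\lfloor xq^l\rfloor$. Let $d$ be the number of $l\ge0$ with $xq^l<\min(N+1,N_a)$. Then

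$$\lfloor\nu_{l+1}/q\rfloor=\nu_l,\qquad\lfloor\nu_0/q\rfloor<N_{a-1}\le\nu_0,\qquad d\le1+2^{a-1}/a.$$

For the proof only, draw a genuine sample of size $\nu_d$ and thin it repeatedly with factor $q$. This gives samples of sizes $\nu_{d-1},\dots,\nu_0$, each with a validation sample. On the sample of size $\nu_l$ put

$$\ell_l(i)=\psi(r_{\nu_l}(\hat h_i)),\qquad\hat\ell_l(i)=\psi(\hat r_{\nu_l}(\hat h_i)).$$

The weights $p_l$ are exactly those which $\hat h_{\rm U}$ uses when it is given this sample. Inequality (A.9) holds for every realization, so the dependence between weights and losses causes no difficulty. Its right side is at most $C2^{a/2}$.

Write $b_n=E\psi(r_n(\hat h_{\rm U}))-E\psi(r_n(\hat h_j))$. By Proposition 1 i),

$$b_{\nu_l}\le E\Big\{\sum_ip_l(i)\ell_l(i)-\ell_l(j)\Big\}+Cq^{-1/2},\qquad E\max_i|\hat\ell_l(i)-\ell_l(i)|\le Cq^{-1/2}\Gamma_{\nu_l}.$$

Hence

$$\sum_{l<d}b_{\nu_l}\le C2^{a/2}+C2^{-a/2}\sum_{l<d}\Gamma_{\nu_l}.$$

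Integrate with respect to $dx/x$. The total mass is $\log q=a\log2$, and the points $xq^l$ cover $[N_{a-1},\min(N+1,N_a))$ exactly once. The integer $n$ receives weight $\log(1+1/n)$, which differs from $1/n$ by a summable amount. Using (3.2) at $N_a$, we obtain

$$\sum_{n\le N,\ n\text{ in stage }a}b_n/n\le Ca2^{a/2}. \tag{A.10}$$

Only stages with $2^{a-1}\le\log_2N$ occur, so these bounds sum to at most $C\sqrt{\log N}\log\log N$. The stages with $2^a<j$, together with $n=1$, contribute at most $j$. This proves (3.3). ∎

**Proof of Corollary 1.** For each $n$, let $\hat h_j$ come within $1/n$ of $\mu_n(\Theta_j)$. The constant in (3.3) is uniform over $\Theta_j$. ∎

**Proof of Theorem 2.** Let $n\ge n_0$ belong to stage $a$, and let $\hat h_{\rm U}$ be computed with $\psi_a$. By Proposition 1 ii), $r_n(\hat h_{\rm RC})\le2Z_n$, and an accepted $\hat h_{\rm U}$ satisfies $r_n(\hat h_{\rm U})\le2a+2Z_n$.

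If $Z_n>a/4$, it follows that $r_n(\hat h_{\rm V})\le10Z_n$. If $Z_n\le a/4$, an accepted $\hat h_{\rm U}$ has $r_n(\hat h_{\rm U})\le3a$, while a rejected one has $r_n(\hat h_{\rm U})>a/2\ge r_n(\hat h_{\rm RC})$. Thus

$$Er_n(\hat h_{\rm V})\le E\min\{r_n(\hat h_{\rm U}),3a\}+10E[Z_n1_{Z_n>a/4}].$$

The last term is at most $C\Gamma_n^{4/3}a^{-1/3}$.

Let $\mathcal E$ consist of all $n<n_0$ and of those $n$ with $\Gamma_n>a^{1/8}$, where $a$ is the stage of $n$. By (3.2), the sum of $1/n$ over the part of $\mathcal E$ in stage $a$ is at most $C2^aa^{-1/8}$. So $\mathcal E$ has logarithmic density zero. Outside $\mathcal E$, the last term above is at most $Ca^{-1/6}$, which tends to zero.

Now apply (A.10) with $\psi_a$ and multiply by $1+3a$. The errors $Ca^22^{a/2}$ sum to $o(\log N)$, and the finitely many stages with $2^a<j$ contribute a constant. This proves (3.4).

If $m$ is regular, then $\mathcal E$ is finite by Proposition 1 iii). All the expectations are finite, so $\mathcal E$ may be dropped. Cancelling $E\Delta_n(h_{\rm ASE})$ gives (3.5). ∎

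**Proof of Proposition 2.** Constants may now depend on $m$. Put $\tau=\sigma^2/n$, $t^*=t(\tau)$ and $w=D(t^*)^{-1/2}$. For large $n$ we have $h_{\rm M}=e^{t^*}$.

*The deterministic part.* The function $(1-\lambda)^2$ and its first two derivatives in $t$ are $O(u^4)$. By dominated convergence, as $t\to-\infty$,

$$B^{(i)}(t)\sim4^ib_0e^{4t}\quad(i=0,1,2),\qquad b_0=\tfrac14\Big(\int x^2K\Big)^2\|m''\|^2>0.$$

Since $B$ is positive, $t^*\to-\infty$. Thus $t^*$ solves $\dot B/D=\tau$, and the derivative of $\log(\dot B/D)$ tends to $5$. It follows that $m$ is regular, that $w\sim c\,(b_0n)^{-1/10}$, and that

$$e_\tau(t^*+wx)=\tfrac52\tau x^2+o(\tau)$$

uniformly for bounded $x$. Regularity and Lemma 1 i) also give $e_\tau(t^*+wx)\ge c\tau\min(x^2,w^{-2})$ throughout the range.

*The random part.* Let $U$ and $X$ be as in (A.7). The criterion of $\hat h_{\rm HJ}$ is $\Delta_n+X_0$, where

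$$\dot X_0=-2\sum_{|k|\le\kappa_n}\lambda_1\{\tau^{1/2}\theta_kz_k+\tau(z_k^2-1)\}+2\tau^{1/2}\sum_{|k|>\kappa_n}\lambda_1\theta_kz_k+2\sum_{|k|>\kappa_n}\lambda_1\theta_k^2.$$

In case iii) the last sum is $O(h^2\kappa_n^{2-2s})=o(\tau^{1/2}h^2)$. This is $o(v_\tau)$ uniformly in $t$, because $h^4\le CA\le C\rho D$. So $U$, $X$ and $X_0$ are all controlled.

Let $\xi$ be one of $U$, $U+X$ and $U+X_0$. For $|t-t^*|\le Cw$, the coefficients $\lambda_1$ and $\lambda\lambda_1$ differ from their values at $t^*$ by at most $C\min(wu_k^2,u_k^{-1})$. Hence $\|\dot\xi(t)-\dot\xi(t^*)\|_2=o(\tau/w)$ uniformly in this range. Integration gives

$$(M_\tau+\xi)(t^*+wx)-(M_\tau+\xi)(t^*)=\tfrac52\tau x^2+xw\dot\xi(t^*)+o_p(\tau)$$

uniformly for bounded $x$.

By (A.5) and Lemma 2, a minimizer of $M_\tau+\xi$ has $e_\tau\le J(2\xi)=O_p(\tau)$. Its coordinate $x$ is therefore $O_p(1)$, and it equals $-w\dot\xi(t^*)/(5\tau)+o_p(1)$. For any selector with coordinate $\tilde x=O_p(1)$ we obtain

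$$r_n(\tilde h)=\tfrac52\sigma^2(\tilde x-x_{\rm ASE})^2+o_p(1).$$

Put $\zeta=-\sum k^2\theta_kz_k/(\sum k^4\theta_k^2)^{1/2}$, which is standard normal. At $t^*$ we have $\sum\lambda_1^2\theta_k^2\sim\dot B=\tau D$. The linear parts of $w\dot U/\tau$, $w\dot X/\tau$ and $w\dot X_0/\tau$ therefore converge in mean square to $2\zeta$, $-2\zeta$ and $-2\zeta$.

The quadratic parts have limiting variances $8R(K*K_1)/R(K)$, $8R(K_1)/R(K)$ and $0$. The first two are asymptotically normal by Lyapunov's theorem. They are asymptotically independent of $\zeta$, because each fixed $z_k$ contributes negligibly to them. The three limits follow. ∎

**Proof of Theorem 3.** Let $O_i$ be the set of $m\in\mathcal H^2$ such that

$$\mathcal W_N[E\psi(r_n(\tilde h))]>\psi(\infty)-1/i\qquad\text{for some }N\ge i.$$

For fixed $n$, the law of the sample is continuous in $m\in L^2$ in total variation. For fixed data, $r_n(\tilde h)$ is also continuous in $m$. So $O_i$ is open.

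It suffices to show that each $O_i$ is dense. Baire's theorem then gives the equality in the theorem. After removing the constant functions, the strict inequality follows from Proposition 2 i).

Fix an open ball in $\mathcal H^2$. It contains a closed cube of nonconstant trigonometric polynomials $m_\theta$, with coordinates $\theta=(\theta_k)_{|k|\le k_0}$. Draw $\theta$ from the uniform density $\pi$ on this cube, and draw $n$ according to the weights of $\mathcal W_N$. Let $t^*$, $w$ and $\zeta$ be as in the previous proof, for $m_\theta$. Write $\tilde t=\log\tilde h$ and $t_{\rm HJ}=\log\hat h_{\rm HJ}$. All limits are for $N\to\infty$.

*Step 1: $\tilde h$ must follow $\hat h_{\rm HJ}$.* The previous proof shows that $x_{\rm HJ}-x_{\rm ASE}=2\zeta/5+o_p(1)$. Let $\hat w$ and $\hat\zeta$ be obtained by substituting $(y_k)_{|k|\le k_0}$ for $\theta$ in $c(b_0n)^{-1/10}$ and in $\zeta$. Put $u=(\tilde t-t_{\rm HJ})/\hat w$. Then

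$$\psi(r_n(\tilde h))=\psi\big(\tfrac52\sigma^2(u+2\hat\zeta/5)^2\big)+o_p(1).$$

Tightness of $u$ is not needed here. By (A.6), both sides are close to $\psi(\infty)$ when $|u|$ is large, outside an event of small probability.

The joint density of $(y_k,z_k)_{|k|\le k_0}$ is $\pi(y-\tau^{1/2}z)$ times the standard normal density of $z$. It converges in $L^1$ to a product density. So $\hat\zeta$ is asymptotically standard normal and independent of $u$, and

$$E\psi(r_n(\tilde h))=E\Phi(u)+o(1),\qquad\Phi(x)=E\psi\big(\tfrac52\sigma^2(x+2\zeta/5)^2\big). \tag{A.11}$$

The function $\Phi$ is strictly increasing in $|x|$, and $\Phi(0)=E\psi(\frac25\sigma^2\chi_1^2)$. The hypothesis and Fatou's lemma give $\limsup E\Phi(u)\le\Phi(0)$. Hence $u\to0$ in probability. Together with the previous proof this shows that, uniformly for bounded $x$,

$$\begin{gathered}\tilde t-t_{\rm HJ}=o_p(w),\qquad t_{\rm HJ}-t^*=O_p(w),\\ F(t_{\rm HJ}+wx)-F(t_{\rm HJ})=\tau\{\tfrac52x^2+2\zeta x+o_p(1)\},\end{gathered} \tag{A.12}$$

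where $F(t)=\|\hat m_h-m_\theta\|^2$.

*Step 2: a perturbation which $\tilde h$ cannot follow.* We add a random high frequency component, in the manner of Bickel and Ritov (1988). Let $k_N=\lfloor c_0N^{1/5}\rfloor$, and replace $m_\theta$ by $m_\theta+\phi$, where

$$\phi=\sum_{k_N<k\le2k_N}\phi_ke_k.$$

The $\phi_k$ are independent centred normal variables with variance $\beta\sigma^2N^{-1}k_N^{-1/2}$, for a constant $\beta>0$. Choose $c_0$ so small that, at $t^*$, the corresponding $u_k$ lie in a fixed compact subinterval of $(0,\pi)$ with probability tending to one. On that interval $\lambda_1$ is negative.

The perturbation multiplies the variances of $k_N$ coordinates by $1+O(k_N^{-1/2})$. The likelihood ratio therefore has a bounded second moment, and the new law of $(\theta,n,y)$ is contiguous to the old one. The statements (A.12) concern only these variables and the random numbers used by $\tilde h$. They consequently remain true. Also, $\zeta$ is still standard normal.

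The true ASE is now $F(t)-2\sum\lambda y_k\phi_k+\text{const}$. Within $O(w)$ of $t^*$, the derivative of the middle term is

$$-2\sum\lambda_1\phi_k^2\Big|_{t=t^*}+O_p(\tau k_N^{1/4}).$$

Here we used $\tau^{1/2}\sum\lambda_1z_k\phi_k=O_p(\tau k_N^{1/4})$ at $t^*$, and $w\sum|y_k\phi_k|=O_p(\tau k_N^{1/4})$. With probability tending to one, this derivative is at least $c_1\beta\tau/w$, where $c_1>0$ does not depend on $\beta$. Comparing $\tilde t$ with $t_{\rm HJ}-w$ and using (A.12), we get

$$r_n(\tilde h)\ge\sigma^2\{c_1\beta-\tfrac52-2|\zeta|-o_p(1)\}.$$

Choose first $\beta$ and then $N\ge i$ large. Then the mean of $\psi(r_n(\tilde h))$ exceeds $\psi(\infty)-1/(2i)$. The expected squared $\mathcal H^2$ norm of $\phi$ is $O(N^{-1/10})$, so $m_\theta+\phi$ lies in the given ball with probability tending to one. Some realization therefore belongs both to the ball and to $O_i$. Hence $O_i$ is dense, and Theorem 3 is proved. ∎
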